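\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,pifont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bfPhi}{\mathbf{\Phi}}
\newcommand{\bfPsi}{\mathbf{\Psi}}
\newcommand{\bfPi}{\mathbf{\Pi}}
\newcommand{\bfSigma}{\mathbf{\Sigma}}
\newcommand{\bfTheta}{\mathbf{\Theta}}
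\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\st}{\mathsf{St}}
\newcommand{\Span}{\mathsf{span}}

\title{One Angle Suffices:\\ A Short Proof of Global Convergence for PoLAR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lion, Zhang, Li, and He that randomly initialized Riemannian gradient descent solves overparameterized matrix factorization at a linear rate under the PoLAR parameterization. The original proof follows two trace potentials through three phases. Ours follows one number, the largest principal angle between the iterates and the singular subspaces of the target, and shows that its sine contracts at every step. The argument works for every learning rate up to $1$. At the original learning rate it gives the original theorem in full. At learning rate $1$ it lowers the dependence on the condition number from quartic to quadratic.
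\end{abstract}

\section{Introduction}

Low-rank adapters \citep{hu2022} fine-tune a large model by learning a product of two thin matrices, and matrix factorization is the usual model problem for their training dynamics. Since the rank of the target is unknown, the factors are typically wider than necessary. This can slow gradient descent considerably \citep{xiong2024}.

\citet{lion2025} address the slowdown with PoLAR, which writes the update as $\X\bfTheta\Y^\top$ with orthonormal columns in $\X$ and $\Y$. Their main theorem states that Riemannian gradient descent (RGD) then converges globally and linearly. The proof measures progress by sums of squared cosines of principal angles. The lower bound on the growth of such a sum contains a negative second-order term from the retraction, which has to be dominated separately in each of three phases. A second argument is needed to keep the smallest cosines away from zero.

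We observe that this second argument, once restricted to the right subspace, proves convergence by itself. An RGD step multiplies the part of $\X$ outside the column space of the target by $\I-\eta\bfTheta\bfTheta^\top$. This matrix has norm $1$, because overparameterization makes $\bfTheta$ singular. However, the principal angles are determined by the range of $\bfTheta$, and there the matrix is a strict contraction. Our contributions are as follows.

\begin{itemize}[leftmargin=0.6cm]
\item[\ding{118}] We derive the theorem from one contraction inequality. The proof has no growth estimate for traces, no phases, and no second-order term to control.

\item[\ding{118}] We handle the initialization by a short direct calculation, in place of the bounds on extreme singular values of random matrices that the original proof cites. Our only tools are the Courant--Fischer formula and basic facts on Gaussian vectors.

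\item[\ding{118}] The same proof allows every learning rate $\eta\le1$ and removes the assumption that the rank of the target is at most half its smaller dimension.
\end{itemize}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\fro$ for the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\Span(\cdot)$ for the column space. The Stiefel manifold $\st(m,r)$ consists of the $m\times r$ matrices with $\X^\top\X=\I_r$.

\subsection{Related Work}

\textbf{Analyses of Direction--Magnitude Parameterizations.} The only earlier proof of the theorem that we know is the one in Appendix~D of \citet{lion2025}. We reuse, and rederive, two of its computations. One is identity \eqref{eq.key} below, which their Appendix~D.5 uses to show that misalignment does not increase. The other is the splitting of the residual in their Appendix~D.7. Two later works treat positive semi-definite targets. \citet{wei2025} extend the analysis to matrix sensing, and \citet{wei2026} obtain a quadratic dependence on the condition number by changing the update of $\X$ to a PCA step. Both keep the trace potential, argue in two phases, and use a learning rate that shrinks with the dimension and the condition number.

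\textbf{Principal Angles and Random Subspaces.} The largest principal angle is the classical measure of progress for subspace iteration \citep{golub2013}. When the iterate has more columns than the target, \citet{hardt2014} bound this angle by following a well-chosen subspace of the iterate, and we use the same device. For steepest descent on the Grassmannian, \citet{alimisis2022} show that the angle does not increase under small steps. Our initialization lemma combines the familiar idea of controlling a smallest singular value by distances to subspaces (see, e.g., \citealp{rudelson2009}) with the Chernoff computation of \citet{dasgupta2003}.

\section{Global Convergence Through a Single Angle}

We first recall the problem and the guarantee to be proved, and then state our results. All proofs are in Appendix~\ref{app.proofs}.

\subsection{Matrix Factorization with PoLAR}

Let $\A\in\mathbb{R}^{m\times n}$ have rank $r_A$, where $1\le r_A\le r\le n\le m$. Write its compact SVD as $\A=\U\bfSigma\V^\top$, normalized so that $\sigma_1(\bfSigma)=1$ and $\sigma_{r_A}(\bfSigma)=1/\kappa$. The problem is to minimize $\frac12\|\X\bfTheta\Y^\top-\A\|_\fro^2$ over $\X\in\st(m,r)$, $\Y\in\st(n,r)$, and $\bfTheta\in\mathbb{R}^{r\times r}$.

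By RGD we mean Algorithm~1 of \citet{lion2025}, with the learning rate for $\bfTheta$ set to $\gamma=1$ as in their theorem. It draws $\X_0$ and $\Y_0$ uniformly from the two Stiefel manifolds and iterates
\begin{subequations}\label{eq.rgd}
\begin{align}
\bfTheta_t&=\X_t^\top\A\Y_t,\\
\E_t&=-(\I_m-\X_t\X_t^\top)\A\Y_t\bfTheta_t^\top, &
\X_{t+1}&=(\X_t-\eta\E_t)(\I_r+\eta^2\E_t^\top\E_t)^{-1/2},\\
\F_t&=-(\I_n-\Y_t\Y_t^\top)\A^\top\X_t\bfTheta_t, &
\Y_{t+1}&=(\Y_t-\eta\F_t)(\I_r+\eta^2\F_t^\top\F_t)^{-1/2}.
\end{align}
\end{subequations}
Since $\X_t^\top\E_t=\Y_t^\top\F_t=\mathbf{0}$, the iterates keep orthonormal columns. Denote the loss by $f_t:=\frac12\|\X_t\bfTheta_t\Y_t^\top-\A\|_\fro^2$, and put
\[
d:=r-r_A,\qquad p:=d+1,\qquad \rho:=\min\Big\{\frac1m,\frac{d^2}{rm}\Big\}.
\]
Theorem~1 of \citet{lion2025} assumes $r>r_A$ and $r_A\le n/2$, and takes $\eta$ of order $d^2\rho/(r^2\kappa^2m)$.\footnote{They write $\eta=\cO(\cdot)$. As in their proof, this means a sufficiently small constant multiple of the stated quantity, since no iteration bound can hold uniformly as $\eta\to0$.} It asserts that, with high probability, $f_T\le\epsilon$ for all
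\begin{equation}\label{eq.original}
T\ \ge\ \cO\Big(\frac{m^2r^3r_A\kappa^4}{\rho^2d^4}+\frac{m^2r^3\kappa^4}{\rho d^4}\log\frac1\epsilon\Big).
\end{equation}

\subsection{Contracting the Largest Principal Angle}

The singular values of the $r_A\times r$ matrices $\bfPhi_t:=\U^\top\X_t$ and $\bfPsi_t:=\V^\top\Y_t$ are the cosines of the principal angles between the iterates and the singular subspaces of $\A$. Let $\theta_t\in[0,\pi/2]$ be the largest of all these angles, so that
\[
\cos\theta_t=\min\{\sigma_{r_A}(\bfPhi_t),\,\sigma_{r_A}(\bfPsi_t)\}.
\]

\begin{lemma}[Contracting Misalignment]\label{lem.contract}
For every $\eta\in(0,1]$, the iterates \eqref{eq.rgd} satisfy
\[
\sin\theta_{t+1}\le\Big(1-\frac{\eta}{\kappa^2}\cos^4\theta_t\Big)\sin\theta_t.
\]
\end{lemma}

The lemma holds everywhere, so saddle points need no separate treatment. Solving this scalar recursion from a random start gives the theorem.

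\begin{theorem}[Global Convergence]\label{thm.main}
Run \eqref{eq.rgd} with $\eta\in(0,1]$ from uniformly random $\X_0$ and $\Y_0$.
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item Let $\tau\in(0,1]$. With probability at least $1-2r_A\tau^{p/2}$, we have $f_T\le\epsilon$ for all $\epsilon\in(0,1)$ and all
\begin{equation}\label{eq.general}
T\ \ge\ \frac{2\kappa^2}{\eta}\Big(\frac{7mr_A}{\tau p}+\log\frac1\epsilon\Big).
\end{equation}
\item In particular, let $r>r_A$, let $\alpha,\delta\in(0,1]$, and take $\eta=\alpha d^2\rho/(r^2\kappa^2m)$. With probability at least $1-4(\delta/m)^{p/2}$, we have $f_T\le\epsilon$ for all $\epsilon\in(0,1)$ and all
\begin{equation}\label{eq.special}
T\ \ge\ \frac{14}{\alpha\delta}\cdot\frac{m^2r^3r_A\kappa^4}{\rho^2d^4}+\frac{2}{\alpha}\cdot\frac{mr^2\kappa^4}{\rho d^2}\log\frac1\epsilon.
\end{equation}
\end{enumerate}
\end{theorem}

For constant $\alpha$ and $\delta$, part (ii) contains the theorem of \citet{lion2025}. The first terms of \eqref{eq.original} and \eqref{eq.special} agree, and the second term of \eqref{eq.special} is smaller by a factor of order $mr/d^2\ge1$. Nothing is lost in the probability either. Their failure bound includes a term $\beta^{p}$ for a constant $\beta>0$. Ours is at most $(4\delta/m)^{p/2}\le\beta^p$ once $\delta\le\beta^2/4$, and it is at most $4/m$ even for $\delta=1$.

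Part (i) shows that the small learning rate is unnecessary. For example, take $r\ge2r_A$, $\eta=1$, and $\tau=1/16$. Then $p>r/2\ge r_A$, so $\cO(\kappa^2m+\kappa^2\log(1/\epsilon))$ iterations suffice with probability at least $1-2^{-r/2}$. For $r$ a constant multiple of $r_A$, the bound of \citet{wei2026} for their modified algorithm is $\cO(\kappa^2m^2+\kappa^2m\log(1/\epsilon))$.

Finally, the symmetric problem needs no separate proof, because we never use independence of $\X_0$ and $\Y_0$. If $\A$ is positive semi-definite and $\Y_0=\X_0$, then $\Y_t=\X_t$ for all $t$, and \eqref{eq.rgd} is the symmetric algorithm of \citet{lion2025}. In this case \eqref{eq.special} is the bound of their Theorem~2.

\section{Conclusion and Future Work}

Global convergence of PoLAR on matrix factorization follows from a one-step contraction of the largest principal angle. Like the original theorem, our result concerns $\gamma=1$, exact gradients, and a target of rank at most $r$. It remains to be seen whether the same angle can shorten the analysis of matrix sensing, where \eqref{eq.key} holds only approximately.

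\appendix

\section{Useful Facts}\label{app.facts}

\textbf{Courant--Fischer.} For $\M\in\mathbb{R}^{k\times r}$ with $k\le r$,
\begin{equation}\label{eq.cf}
\sigma_k(\M)=\min_{\|\va\|=1}\|\M^\top\va\|=\max_{\dim\cL=k}\ \min_{\z\in\cL,\,\|\z\|=1}\|\M\z\|.
\end{equation}
If $\M$ has rank $k$, its row space attains the maximum.

\textbf{Gaussian Vectors.} If $\xi\sim\chi^2_k$, then $\mathbb{E}\,e^{x\xi/2}=(1-x)^{-k/2}$ for $x<1$. The projection of a fixed unit vector onto a uniformly random $p$-dimensional subspace of $\mathbb{R}^N$ has squared length distributed as $\xi/(\xi+\zeta)$, with $\xi\sim\chi^2_p$ and $\zeta\sim\chi^2_{N-p}$ independent. Indeed, by rotation invariance one may fix the subspace and let the vector be a normalized Gaussian.

\section{Proofs}\label{app.proofs}

Throughout, $h:=\eta/\kappa^2\in(0,1]$. When $t$ is fixed, we abbreviate $c:=\cos\theta_t$ and $s:=\sin\theta_t$.

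\subsection{Initialization}

\begin{lemma}\label{lem.init}
For $\tau\in(0,1]$, we have $\cos^2\theta_0\ge\tau p/(e\,m\,r_A)$ with probability at least $1-2r_A\tau^{p/2}$.
\end{lemma}

\begin{proof}
Let $\uu_1,\dots,\uu_{r_A}$ be the columns of $\U$. Put $\cH_i:=\{\uu_j:j\ne i\}^\perp$ and $\cW_i:=\Span(\X_0)\cap\cH_i$, and let $b_i$ be the squared length of the projection of $\uu_i$ onto $\cW_i$. Every unit vector $\va\in\mathbb{R}^{r_A}$ has a coordinate with $a_i^2\ge1/r_A$. Projecting $\U\va$ onto $\cW_i\subseteq\Span(\X_0)$ removes all $\uu_j$ with $j\neq i$, so $\|\X_0^\top\U\va\|^2\ge a_i^2b_i$. By \eqref{eq.cf},
\[
\sigma_{r_A}^2(\bfPhi_0)\ge\min_i b_i/r_A.
\]
The space $\cH_i$ contains $\uu_i$ and has dimension $N:=m-r_A+1$. Its subspace $\cW_i$ almost surely has dimension $p$, and it is uniformly distributed because its law is invariant under orthogonal maps of $\cH_i$. If $p=N$, then $b_i=1$. Otherwise, put $q:=p/N$ and $\lambda:=e/\tau$. With $\xi$ and $\zeta$ as in Appendix~\ref{app.facts},
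\[
\mathbb{P}(b_i\le q/\lambda)
\overset{(a)}{\le}\mathbb{E}\,e^{(q(\xi+\zeta)-\lambda\xi)/2}
=(1+\lambda-q)^{-p/2}(1-q)^{-(N-p)/2}
\overset{(b)}{\le}\lambda^{-p/2}e^{p/2}=\tau^{p/2},
\]
where $(a)$ is Markov's inequality, and $(b)$ uses $q<1$ and $(1-q)^{-1}=1+\frac{p}{N-p}\le e^{p/(N-p)}$. Note that $q/\lambda\ge\tau p/(em)$. The same argument applies to $\bfPsi_0$ because $n\le m$, and a union bound over the $2r_A$ events gives the claim.
\end{proof}

\subsection{Contracting Misalignment}

\begin{proof}[Proof of Lemma~\ref{lem.contract}]
We drop the index $t$ and assume $c>0$, as the claim is trivial otherwise. Put
\[
\bfPi:=\I_m-\U\U^\top,\qquad \D:=\I_r-\eta\bfTheta\bfTheta^\top,\qquad \tX:=\X-\eta\E=\X\D+\eta\A\Y\bfTheta^\top.
\]
Since $\bfPi\A=\mathbf{0}$,
\begin{equation}\label{eq.key}
\bfPi\tX=\bfPi\X\D.
\end{equation}
Let $\cL\subseteq\mathbb{R}^r$ be the row space of $\bfPhi$, which has dimension $r_A$. Every $\z\in\cL$ satisfies $\|\bfPhi\z\|\ge c\|\z\|$. Hence, by Pythagoras and by $\bfTheta=\bfPhi^\top\bfSigma\bfPsi$ respectively,
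\begin{equation}\label{eq.onL}
\|\bfPi\X\z\|\le s\|\z\|
\quad\text{and}\quad
\|\bfTheta^\top\z\|=\|\bfPsi^\top\bfSigma\bfPhi\z\|\ge\frac{c^2}{\kappa}\|\z\|
\qquad\text{for all }\z\in\cL.
\end{equation}
The range of $\bfTheta$ lies in $\cL$, so the symmetric matrix $\D$ maps $\cL$ into itself. By \eqref{eq.onL} and $\eta\|\bfTheta\|^2\le1$, its eigenvalues on $\cL$ lie in $[0,1-hc^4]$. With $s':=(1-hc^4)s$, every $\z\in\cL$ therefore satisfies
\[
\|\bfPi\tX\z\|=\|\bfPi\X\D\z\|\overset{(a)}{\le}s\|\D\z\|\le s'\|\z\|\overset{(b)}{\le}s'\|\tX\z\|,
\]
where $(a)$ applies \eqref{eq.onL} to $\D\z\in\cL$, and $(b)$ uses $\X^\top\tX=\I_r$, which also shows that $\tX$ is injective.

Thus $\Span(\X_{t+1})=\Span(\tX)$ contains the $r_A$-dimensional subspace $\tX\cL$, on which $\|\U^\top\x\|^2\ge(1-s'^2)\|\x\|^2$. As $\X_{t+1}$ is an isometry, \eqref{eq.cf} gives $\sigma_{r_A}^2(\bfPhi_{t+1})\ge1-s'^2$. The iteration is symmetric under $(\A,\X,\Y,\bfTheta)\mapsto(\A^\top,\Y,\X,\bfTheta^\top)$, so the same bound holds for $\bfPsi_{t+1}$. Hence $\sin\theta_{t+1}\le s'$.
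\end{proof}

\subsection{Convergence of the Loss}

\begin{lemma}\label{lem.loss}
If $\eta\in(0,1]$ and $\theta_0<\pi/2$, then $f_T\le r_A\exp(2\tan^2\theta_0-hT/2)$ for all $T\ge0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem.contract} implies $\sin^2\theta_{t+1}\le(1-hc^4)s^2$, or equivalently $\cos^2\theta_{t+1}\ge c^2(1+hc^2s^2)$. So $w_t:=\tan^2\theta_t$ stays finite, and
\[
w_{t+1}\le\frac{1-hc^4}{1+hc^2s^2}\,w_t=\Big(1-\frac{hc^2}{1+hc^2s^2}\Big)w_t\le\Big(1-\frac{hc^2}{2}\Big)w_t.
\]
Using $1-x\le e^{-x}$ and $c^2(1+w_t)=1$, we get
\[
w_{t+1}e^{w_{t+1}}\le e^{-hc^2(1+w_t)/2}\,w_te^{w_t}=e^{-h/2}\,w_te^{w_t}.
\]
Therefore $\sin^2\theta_T\le w_Te^{w_T}\le e^{-hT/2}w_0e^{w_0}\le e^{2w_0-hT/2}$.

Now let $\PP:=\X_T\X_T^\top$ and $\Q:=\Y_T\Y_T^\top$. The residual $\A-\PP\A\Q$ is the sum of the mutually orthogonal terms $(\I_m-\PP)\A$ and $\PP\A(\I_n-\Q)$. Since $\|\bfSigma\|=1$,
\[
2f_T\le\|(\I_m-\PP)\U\|_\fro^2+\|(\I_n-\Q)\V\|_\fro^2=2r_A-\|\bfPhi_T\|_\fro^2-\|\bfPsi_T\|_\fro^2\le2r_A\sin^2\theta_T.\qedhere
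\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

\begin{proof}
(i) Put $K:=mr_A/(\tau p)$, and note that $K\ge r_A\ge\log r_A$. On the event of Lemma~\ref{lem.init} we have $\tan^2\theta_0\le eK$. Since $2e+1<7$, Lemma~\ref{lem.loss} gives $f_T\le\exp(7K-hT/2)$, which is at most $\epsilon$ under \eqref{eq.general}.

(ii) The prescribed $\eta$ is at most $1$, so we may apply (i) with $\tau=\delta d/(rm)$. Using $p\ge d$ and $m\le1/\rho$,
\[
K\le\frac{m\,r\,r_A}{\delta\rho d^2}
\qquad\text{and}\qquad
\frac{\kappa^2}{\eta}=\frac{mr^2\kappa^4}{\alpha\rho d^2},
\]
so \eqref{eq.special} implies \eqref{eq.general}. Since $p/2\ge1$, Bernoulli's inequality gives $(r/d)^{p/2}=(1+r_A/d)^{p/2}\ge r_A/2$. The failure probability is therefore at most $2r_A\tau^{p/2}\le4(\delta/m)^{p/2}$.
\end{proof}

\end{document}
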